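# Masked Moment Sketches for Robust Image Reconstruction and Classification in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a fixed, short list of linear measurements describe an image at every resolution, and be decoded efficiently in the presence of noise? We study this question for the synthetic images of Dikkala et al., which are unions and intersections of $k$ polynomial threshold functions (PTFs) of degree $s$. We give a random linear sketch with $O(k^2s^2)$ coordinates that almost surely determines any given such image. With high probability, a polynomial-time decoder reconstructs the image to error $\epsilon$ from $O(ks\log(2ks/\epsilon))$ accurate bits per coordinate. The edges may cross, touch, be singular or lie arbitrarily close together. The result extends to arbitrary gray levels, polynomial shading and every fixed dimension, and for this larger class the size is optimal among linear sketches. For nondegenerate images, the latent coefficients are analytic functions of the sketch, and polynomial shape concepts keep their margin in sketch space.

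## 1 Introduction

A good image representation should be short, should allow the image to be recovered, and should vary regularly with the parameters that produced the image. Dikkala, Karingula, Meka, Nelson, Panigrahy and Wang [1] made these requirements precise for images assembled from PTFs, and approached them with locality sensitive hashing.

Their guarantees are weakest where shapes meet. For unions and intersections they subdivide recursively around corners. This gives size $O(sk'+k'\log n)$ for $n$ pixels, where $k'$ counts boundary arcs and can be of order $k^2s^2$ [1, Claim 6.2]. The size grows with the resolution, and no noise tolerance is proved. Smoothness is treated for a single PTF, and the classification theorem assumes that the inverse of the sketch is analytic with bounded derivatives [1, Assumption 7.1].

Our idea is to multiply the gradient of the image by one random mask and record low-order moments of the product. These moments form a symmetric matrix whose kernel contains every polynomial vanishing on the edges. The danger is that edges of opposite signs cancel and create other null vectors, or approximate ones. We rule this out with an inequality for Gaussian matrices of arbitrary covariance. Since the inequality ignores the covariance, it needs no assumption on the geometry of the edges.

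We obtain the following strengthenings of Proposition 1.1 and Theorem 1.2 of [1], stated here for the plane.

**Proposition 1.1** (Informal, masked moment sketches). *Fix an image whose edges lie on a curve of degree $D$ and whose shading between edges is polynomial of degree less than $t$. Put $L=Dt$. Any function of $k$ PTFs of degree $s$ qualifies with $L=ks$.*

1. ***Size**: A random linear sketch with $O(L^2)$ coordinates determines the image almost surely. Every linear sketch for this class needs $\Omega(L^2)$ coordinates (Theorem 5.1, Claim 5.2).*
2. ***Robust reconstruction**: With probability $0.99$, for all $\epsilon$ at once, a $\mathrm{poly}(L/\epsilon)$-time decoder achieves $L^1$ error $\epsilon$ under adversarial noise of size $(\epsilon/2L)^{O(L)}$ in the image and the sketch (Theorem 5.1).*
3. ***Parametric isomorphism**: Near any given nondegenerate combination of $k$ PTFs, the sketch is almost surely continuously differentiable in the normalized coefficients and has an analytic left inverse (Theorem 5.4).*

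**Theorem 1.2** (Informal, shape concepts, see Theorem 6.1). *On a compact family of nondegenerate images, a PTF with margin $\gamma$ on the coefficients of the edge curve yields a PTF on sketches that classifies each image, with high probability, with margin $\gamma/2$. No assumption on the inverse of the sketch is needed.*

These results have limits. The probability bounds hold for each image separately. The worst-case noise tolerance is exponentially small in $L$, and we do not claim that it is optimal. The size lower bound uses gray levels, and for binary images with few arcs at low resolution the nonlinear sketch of [1] can be shorter. Finally, patches correspond to subsets of coordinates only for a tiling chosen in advance (Remark 4.4).

### 1.1 Related Work

The closest work finds an edge polynomial in the kernel of a moment matrix, in the tradition of Prony's method. Lasserre and Putinar [2] use exact moments of order $3D$. Their proof takes the outer normal to be a positive multiple of the gradient of the boundary polynomial, whereas for a union of intersections this sign can vary along the boundary. Fatemi, Amini and Vetterli [3] develop a sampling theory for algebraic shapes. Ongie and Jacob [4] prove exact recovery for pairwise disjoint trigonometric edges and conjecture an extension to arbitrary intersections. They also derive annihilation equations for shaded images [5]. The convex method of [6] requires incoherent edges. Our Lemma 4.1 is the annihilation identity of this literature. With the mask, order $2D$ suffices for piecewise constant images with arbitrary edges, and the identity acquires a quantitative converse. Because the mask changes the measurements, we do not settle the conjecture of [4].

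A single PTF is stably determined by its low-order moments, or Chow parameters [7, 8]. Vári-Kakas and Wiedmer [9] use moments to learn a Gaussian truncated to a set with algebraic boundary, without recovering the set. General embedding and stability theorems [10, 11] show that finitely many measurements determine a member of a low-dimensional family. Decoding from them involves a search that is exponential in the number of parameters. We know of no earlier linear sketch of resolution-independent size with a noise-tolerant polynomial-time decoder for all unions and intersections of PTFs.

Several of our tools come from elsewhere. Random masks are used in phase retrieval [12]. The noiseless case of Lemma 4.2 reflects a classical fact about a matrix of maximal rank in a linear space of matrices [13]. Our quantitative proof combines the Gaussian rotation of Maurey and Pisier [14] with a bound on the variation of a rational function, as in [15]. The last decoding step is sketched regression [16].

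## 2 Setup and Preliminaries

Fix a dimension $d\ge2$; ordinary images have $d=2$. The letter $C$ and all $O(\cdot)$ constants depend only on $d$. An image is a measurable function $I:X\to[0,1]$ on $X=[0,1]^d$, taken up to null sets. The *cells* of a nonzero polynomial $P$ are the connected components of $(0,1)^d\cap\{P\ne0\}$.

**Definition 2.1** (Images with algebraic edges). Let $D,t\ge1$. A *shade* is a polynomial of degree less than $t$ in each variable. We write $I\in\mathcal I_{D,t}$ if there is a nonzero $P$ of degree at most $D$ such that $I$ agrees with a shade on each cell of $P$.

If $p_1,\dots,p_k$ have degree at most $s$ and $\Phi:\{0,1\}^k\to[0,1]$ is arbitrary, then
$$\Phi(\mathbb 1\{p_1\ge0\},\dots,\mathbb 1\{p_k\ge0\})\in\mathcal I_{ks,1}.\tag{1}$$
Indeed, take $P$ to be the product of the nonzero $p_i$. Polynomial images of degree $s$ lie in $\mathcal I_{1,s+1}$.

**Notation.** Put
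$$L=Dt,\qquad r=\binom{L+d}{d},\qquad T=6\big(4(D+d)t\big)^d,\qquad B(x)=\prod_j x_j(1-x_j).$$
We identify a polynomial $Q$ of degree at most $L$ with its coefficient vector in $\mathbb R^r$, whose Euclidean norm is $\|Q\|$. Matrix norms are operator norms. The local variation of $Q$ at scale $\lambda$ is the quadratic form
$$V_{u,\lambda}(Q)=\sum_{\alpha\ne0}\lambda^{2|\alpha|}\big(\partial^\alpha Q(u)/\alpha!\big)^2 .$$

**Random masks.** The functions $e_\nu(x)=2^{d/2}\prod_j\sin(\pi\nu_jx_j)$, for $\nu\in\{1,2,\dots\}^d$, form an orthonormal basis of $L^2(X)$. Write $\hat f(\nu)=\int fe_\nu$.

**Definition 2.2** (Random field). A random field of order $b$ is $\sum_\nu g_\nu|\nu|^{-b}e_\nu$, where the $g_\nu$ are independent standard Gaussians.

Almost surely, its derivatives of order less than $b-d$ are given by absolutely convergent series.

## 3 Representation Learning using Masked Moments

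**Definition 3.1** (Masked moment sketch). Draw independent random fields $\varphi_1,\dots,\varphi_d$ of order $b=2(t+d+1)$ and $\psi_1,\dots,\psi_T$ of order $b_0=2(d+1)$. The sketch $S(I)$ consists of the numbers
$$a_\alpha(I)=\sum_{j=1}^d\int_X I\,\partial_j^t\big(B^t\varphi_j\,x^\alpha\big)\quad(|\alpha|\le2L),\qquad c_l(I)=\int_X I\psi_l\quad(1\le l\le T).$$
Its *edge matrix* is the symmetric $r\times r$ matrix $A=(a_{\alpha+\beta})_{|\alpha|,|\beta|\le L}$.

The sketch is linear and has $\binom{2L+d}{d}+T=O(L^d)$ coordinates. Each coordinate integrates $I$ against a bounded filter that does not depend on the image or on the target accuracy. The fields are shared randomness, like the hash functions of [1].

**Procedure for reconstructing an image.** The decoder first uses the edge matrix to certify that certain pixels are free of edges. It then fits gray values that do not break across those pixels. Let $K=4d$, and let $C_1,C_2$ be the integer constants fixed in Appendix B.

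---

**Algorithm 1** Reconstruction at scale $\rho$, a negative power of two

---

**Input:** a noisy sketch $(\tilde a,\tilde c)$.

1. Set $h=\rho^2$, $\xi=\rho^{C_1t}$ and $\tau=\rho^{C_2L}$. Round the input to accuracy $\tau/2r$ and form its edge matrix $\tilde A$. Divide $X$ into pixels of side $h$.
2. Call a pixel center $u$ *clean* if it is at distance at least $3\rho$ from $\partial X$ and some $Q\in\mathbb R^r$ with $Q(u)=1$ satisfies
$$\rho^{4L}\big(\|Q\|^2+\tau^{-2}\|\tilde AQ\|^2\big)+V_{u,2K\rho}(Q)\le1.\tag{2}$$
3. Call a pixelwise constant image $J:X\to[0,1]$ *feasible* if $|\Delta_j^tJ(u)|\le\xi$ for every clean $u$ and every $j$. Here $\Delta_j$ is the forward difference with step $h$ in direction $j$.
4. Return a feasible $J$ minimizing $\max_l|c_l(J)-\tilde c_l|$, up to additive error $2\rho$.

---

The left side of (2) is a positive definite quadratic form, so Step 2 solves one linear system per pixel. Step 4 is a linear program.

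## 4 Warm-up: Finding the Edges from an Exact Sketch

Fix $I\in\mathcal I_{D,t}$ and a polynomial $P$ as in Definition 2.1.

**Lemma 4.1.** *The polynomial $P^t$ lies in $\ker A$.*

*Proof.* Entry $\beta$ of $AP^t$ is $\sum_j\int I\,\partial_j^t((BP)^t\varphi_jx^\beta)$. On almost every line in direction $j$, the image is a polynomial of degree less than $t$ between consecutive zeros of $BP$. The differentiated function vanishes to order $t$ at those zeros. Integrating by parts $t$ times on each interval gives zero. □

The converse rests on the next lemma. It says that an approximate null vector of one Gaussian matrix nearly annihilates the quadratic form of an independent copy.

**Lemma 4.2** (Approximate null vectors). *Let $A$ be a real symmetric $r\times r$ matrix with centered, jointly Gaussian entries. For $Q\in\mathbb R^r$ define the deterministic quantity $\sigma(Q)=(\mathbb E(Q^\top AQ)^2)^{1/2}$. For every $\tau>0$ there is a random variable $H_\tau=H_\tau(A)\ge0$, with $\mathbb EH_\tau\le4r^3/\tau$, such that*
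$$\sigma(Q)\le H_\tau\big(\|AQ\|^2+\tau^2\|Q\|^2\big)\qquad\text{for all }Q\in\mathbb R^r .$$

*Proof.* Let $A'$ be an independent copy of $A$. Put
$$A_\vartheta=A\cos\vartheta+A'\sin\vartheta,\qquad G_\vartheta=(A_\vartheta-i\tau)^{-1},\qquad G=G_0.$$
Every entry of $G_\vartheta$ has modulus at most $1/\tau$. By Cramer's rule, its real part is a ratio of real trigonometric polynomials in $\vartheta$ of degree at most $2r$. Unless it is constant, this real part takes each value at most $4r$ times in a period. Its total variation is therefore at most $8r/\tau$. The same holds for the imaginary part. Since $\dot G_\vartheta=-G_\vartheta\dot A_\vartheta G_\vartheta$,
$$\int_0^{2\pi}\big|(G_\vartheta\dot A_\vartheta G_\vartheta)_{pq}\big|\,d\vartheta\le16r/\tau .$$
For each $\vartheta$, the pair $(A_\vartheta,\dot A_\vartheta)$ has the law of $(A,A')$. Hence $\mathbb E|(GA'G)_{pq}|\le8r/(\pi\tau)$. It follows that
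$$H_\tau=\sqrt{\pi/2}\;\mathbb E_{A'}\sum_{p,q}|(GA'G)_{pq}|$$
has mean at most $4r^3/\tau$.

Now fix $A$ and $Q$, and put $y=(A-i\tau)Q$. Since $G^\top=G$, we have $Q^\top A'Q=y^\top GA'Gy$. Thus
$$\sigma(Q)=\sqrt{\pi/2}\;\mathbb E_{A'}|Q^\top A'Q|\le H_\tau\|y\|^2 .$$
Finally, $\|y\|^2=\|AQ\|^2+\tau^2\|Q\|^2$. □

For the edge matrix,
$$\sigma(Q)^2=\sum_{j,\nu}|\nu|^{-2b}\Big(\int I\,\partial_j^t(B^tQ^2e_\nu)\Big)^2 .$$
Let $f$ be smooth and compactly supported in $(0,1)^d$. Expanding $f$ in its sine series and applying Cauchy–Schwarz gives
$$\Big|\int I\,\partial_j^t(B^tQ^2f)\Big|\le\sigma(Q)\,\big\|(\nabla^2)^{b/2}f\big\|_2 ,\tag{3}$$
where $\nabla^2$ is the Laplacian.

**Theorem 4.3** (Exact edges). *Almost surely, $I$ agrees with a shade on every cell of every nonzero $Q\in\ker A$. If $t=1$, then almost surely $\ker A$ consists exactly of the polynomials of degree at most $D$ that vanish on the edge set, meaning the support of $\nabla I$ in $(0,1)^d$.*

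*Proof.* By Lemma 4.2, the supremum of $\sigma$ over unit vectors of $\ker A$ has mean at most $4r^3\tau$ for every $\tau>0$. So it is almost surely zero. By (3), every $Q\in\ker A$ then satisfies $Q^2\partial_j^tI=0$ in $(0,1)^d$, as a distribution, for all $j$. On a cell of $Q$ this gives $\partial_j^tI=0$ for all $j$, so $I$ is a shade there.

If $t=1$, then $\nabla I$ is a finite measure, because $I$ has at most $D$ jumps on almost every axis-parallel line. Hence $Q^2\nabla I=0$ forces $Q$ to vanish on its support. The reverse inclusion follows from $a_\alpha=-\int Bx^\alpha\,\varphi\cdot d\nabla I$. □

*Remark 4.4* (Patches). Take $t=1$ and sketch each box of a fixed tiling separately. Suppose the edge set in a box lies on one irreducible hypersurface $\{p=0\}$ of degree at most $D$, and contains a smooth $(d-1)$-dimensional piece of it. Then the lowest-degree element of the kernel is $p$, up to scale. In global coordinates, all such patches produce the same key, which can serve as an index for the curve.

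## 5 Sketching Unions and Intersections of PTFs

By (1), the next theorem covers every union of intersections of $k$ PTFs of degree $s$, with $L=ks$.

**Theorem 5.1** (Robust reconstruction). *There is a constant $C$ with the following property. Let $I\in\mathcal I_{D,t}$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the fields, the following holds for all $\epsilon\in(0,1)$ simultaneously. Put*
$$\eta=(\delta\epsilon/2L)^{CL}.$$
*For every image $I'$ with $\|I'-I\|_1\le\eta$ and every vector $z$ with $\|z-S(I')\|_\infty\le\eta$, Algorithm 1 on input $z$ returns $J$ with*
$$\|J-I\|_1\le\epsilon .$$
*The scale $\rho$ depends only on $d,L,\delta,\epsilon$, and the algorithm uses $(2L/\delta\epsilon)^{O(1)}$ bit operations.*

*Moreover, on input $S(I)$, the outputs converge to $I$ in $L^1$ almost surely as $\rho\to0$.*

Both $I'$ and $z$ may be chosen with full knowledge of the fields.

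The proof, in Appendix B, has four steps. First, the null vector $P^t$ certifies every pixel near a set $U$ of almost full volume with only $O(D^d)$ components. Second, Lemma 4.2 shows that no certificate is misleading, so a pixelated copy of $I$ is feasible. Third, every feasible image is close to a function that is a shade on each component of $U$. These functions form a space of dimension at most $T$ that depends on neither the fields nor the noise. Fourth, the measurements $c_l$ are stably injective on that space.

**Claim 5.2** (Optimal size). *Suppose a random linear sketch with $m$ coordinates and a measurable decoder recover each $I\in\mathcal I_{D,t}$ exactly with probability at least $1/2$. Then $m\ge(L/d)^d$.*

*Proof.* Cut $X$ by $\lfloor D/d\rfloor$ hyperplanes perpendicular to each axis. The functions that are shades on the resulting boxes form a space of dimension at least $(L/d)^d$. A small ball around the constant $1/2$ in this space lies in $\mathcal I_{D,t}$. Draw $I$ uniformly from that ball. If $m$ is less than the dimension, the conditional law of $I$ given the linear map and the sketch almost surely has no atoms. The decoder then succeeds with probability zero. □

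### 5.1 Smoothness

Let $t=1$ and $D=ks$, and fix $\Phi$. For $\theta=(p_1,\dots,p_k)$, let $I_\theta$ be the image (1) and let $P_\theta=p_1\cdots p_k$.

**Definition 5.3** (Regular parameters). We call $\theta$ *regular* if:

1. Each $p_i$ is irreducible of degree $s$.
2. At each point of $X$, the gradients of the vanishing $p_i$ and the normals of the faces through that point are linearly independent.
3. For each $i$, there is an interior point where only $p_i$ vanishes and $I_\theta$ jumps.

Rescaling $p_i$ by a positive number does not change the image. Near a given $\theta^0$ we therefore normalize by $\langle p_i-p_i^0,p_i^0\rangle=0$.

**Theorem 5.4** (Parametric isomorphism). *Let $\theta^0$ be regular. Almost surely, $\theta\mapsto S(I_\theta)$ is continuously differentiable near $\theta^0$. Moreover, there is a real-analytic map $\Psi$ on an open neighborhood of $S(I_{\theta^0})$ such that $\Psi(S(I_\theta))=\theta$ for all normalized $\theta$ near $\theta^0$.*

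The proof is in Appendix C. The filters are bounded and $\Psi$ is locally Lipschitz. So $O(1/\epsilon^2)$ uniformly random pixels give the coefficients to accuracy $\epsilon$ with probability $0.99$, where the constant now depends on the image and the fields.

## 6 Learning shape concepts

We keep the setting of Section 5.1. For regular $\theta$, put $\bar P_\theta=P_\theta/\|P_\theta\|$ and
$$\kappa(\theta)=\min\{\sigma(Q):\ \|Q\|=1,\ Q\perp P_\theta\},$$
where $\sigma$ is computed for $I_\theta$. Appendix C shows that $\kappa$ has a positive lower bound on every compact set of regular parameters.

The edge curve determines $\bar P_\theta$ up to sign, so we write a concept as the sign of $F(\bar P_\theta\bar P_\theta^\top)$ for a polynomial $F$. The discriminant test that separates ellipses from hyperbolas has this form. So does any PTF on coefficient vectors normalized to an affine hyperplane, after homogenizing it to even degree. Scale $F$ so that it is $1$-Lipschitz and bounded by $1$ on symmetric matrices of norm at most $1$.

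**Theorem 6.1** (Margins are preserved). *Given $F$ and $\gamma,\delta,\kappa\in(0,1)$, there are an integer $\ell\le(2D/\delta\kappa)^{O(1)}\log(4/\gamma)$ and a polynomial $F^*$ on sketch space, of degree at most $2\ell\deg F$, with the following property. For every regular $\theta$ with $\kappa(\theta)\ge\kappa$, with probability at least $1-\delta$,*
$$\big|F^*(z)-F(\bar P_\theta\bar P_\theta^\top)\big|\le\gamma/2\qquad\text{whenever}\qquad\|z-S(I_\theta)\|_\infty\le\gamma/8\ell .$$

Thus margin $\gamma$ in coefficient space becomes margin $\gamma/2$ in sketch space, even under noise. The polynomial $F^*$ does not depend on the fields. The proof is in Appendix C.

## A Additional Preliminaries

Distances between points are measured in the maximum norm. We use four standard facts.

- **Cells.** The complement of the zero set of a nonzero polynomial of degree at most $e$ on $\mathbb R^d$, where $e\ge1$, has at most $6(2e)^d$ components [17].
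- **Markov's inequality.** On an interval of length $\rho$, a polynomial $p$ of degree less than $t$ satisfies $\max|p'|\le(2t^2/\rho)\max|p|$.
- **Extrapolation.** A univariate polynomial of degree less than $t$, bounded by $1$ at $t$ points of $[0,1]$ with spacing $h$, is bounded by $th^{-t}$ on $[0,1]$. This follows from Lagrange's formula.
- **Bumps.** There is a smooth $\omega\ge0$ of integral $1$, supported in $[-\frac12,\frac12]^d$, with $|\partial^\alpha\omega|\le C^{|\alpha|+1}(\alpha!)^2$. Put $\omega_h=h^{-d}\omega(\cdot/h)$.

**Lemma A.1.** *Let $\operatorname{osc}_{u,\lambda}Q$ be the maximum of $|Q(u+w)-Q(u)|$ over $w\in\mathbb C^d$ with $|w|_\infty\le\lambda$. Then*
$$2\operatorname{osc}_{u,\lambda/K}Q\le V_{u,\lambda}(Q)^{1/2}\le\operatorname{osc}_{u,\lambda}Q .$$

*Proof.* The first inequality is Cauchy–Schwarz applied to the Taylor expansion, using $\sum_{\alpha\ne0}K^{-2|\alpha|}\le1/4$. The second follows from Parseval's identity on the torus $|w_j|=\lambda$. □

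**Lemma A.2.** *There is a random variable $Z\ge1$ with $\mathbb EZ\le CT$ such that*
$$|a_\alpha(f)|\le(CL)^tZ\|f\|_1,\qquad|c_l(f)|\le CZ\|f\|_1$$
*for all integrable $f$. Truncating $\psi_l$ to frequencies $|\nu|\le N$ changes it uniformly by at most $CZ/N$.*

*Proof.* Let $Z$ be $1$, plus the sum of $|g_\nu||\nu|^{t-b}$ over all coefficients of the $\varphi_j$, plus the sum of $|g_\nu||\nu|^{1-b_0}$ over all coefficients of the $\psi_l$. Its mean is at most $CT$, and the claims about $\psi_l$ are immediate. The polynomial $B^tx^\alpha$ has degree at most $CL$, and its absolute coefficients sum to $2^{dt}$. Leibniz's rule gives $|\partial_j^t(B^tx^\alpha e_\nu)|\le(CL)^t|\nu|^t$ on $X$. □

## B Full Details on Robust Reconstruction

Fix $I$ and $P$, scaled so that the absolute coefficients of $P$ sum to $1$. Throughout,
$$\rho\le\rho_0=(\delta/2L)^{C_0}$$
for a sufficiently large constant $C_0$. Any fixed polynomial in $L/\delta$ is then at most any prescribed positive power of $1/\rho$. Exponents written $Ct$ or $CL$ in Lemmas B.1–B.4 do not depend on $C_0,C_1,C_2$.

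We assume for now that the rounded input is within $\tau/r$ of $S(I)$ in every coordinate. In particular, $\|\tilde A-A\|\le\tau$. Define the deterministic set
$$U=\big\{x\in(4\rho,1-4\rho)^d:\ P(x)^2>\rho^{2D}+(16t)^2\,V_{x,3K^2\rho}(P)\big\}.$$
Let $E$ be the space of functions that vanish off $U$ and agree with a shade on each component of $U$.

**Lemma B.1** (Most pixels are clean). *We have $\operatorname{vol}(X\setminus U)\le\rho^{1/3}$, $\dim E\le T$ and $I\mathbb 1_U\in E$. Within distance $\rho$ of any point of $U$, the polynomial $P$ has no zero and every pixel center is clean.*

*Proof.* Put $M=\rho^{-1/2}$. If a univariate polynomial $p$ of degree at most $D$ satisfies $|p'(x)|>M|p(x)|$, then $x$ is within $D/M$ of a complex root. Such real $x$ have measure at most $2D^2/M$. Apply this to every derivative of $P$ along every axis-parallel line. Outside a subset of $X$ of volume $CD^{d+2}/M$, we obtain
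$$|\partial^\alpha P(x)|\le M^{|\alpha|}|P(x)|\qquad\text{for all }\alpha .$$
At these points, $V_{x,3K^2\rho}(P)\le C\rho P(x)^2$. Expanding $P$ about $x$ and summing absolute coefficients gives
$$1\le\sum_{|\alpha|\le D}\frac{(2M)^{|\alpha|}}{\alpha!}|P(x)|\le e^{2d}M^D|P(x)|.$$
Thus $P(x)^2\ge e^{-4d}\rho^D$, and the inequality defining $U$ holds at $x$. The margin along $\partial X$ has volume at most $8d\rho$, so the volume bound follows.

Each component of $U$ is a component of the complement of a hypersurface of degree at most $2D+2d$. There are therefore at most $6(4D+4d)^d$ of them, which gives $\dim E\le T$.

Let $x\in U$. Lemma A.1 gives $\operatorname{osc}_{x,3K\rho}P\le|P(x)|/32t$. Hence $P$ has no zero within $\rho$ of $x$, and $I\mathbb 1_U\in E$.

For a pixel center $u$ within $\rho$ of $x$, take $Q=(P/P(u))^t$. On the polydisc of radius $2K\rho$ about $u$ we have $|P/P(u)-1|\le1/15t$, so $|Q-1|\le1/2$. Therefore $V_{u,2K\rho}(Q)\le1/4$. Also $\|Q\|\le|P(u)|^{-t}\le2\rho^{-L}$, and Lemma 4.1 gives $\|\tilde AQ\|\le\tau\|Q\|$. The left side of (2) is at most $8\rho^{2L}+1/4\le1$. □

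**Lemma B.2** (Feasible images are close to $E$). *If $C_1$ is large enough, then for every feasible $J$ there is $f_J\in E$ with $|f_J|\le4$ and $\|J-f_J\|_1\le2\rho^{1/3}$.*

*Proof.* For $x\in U$, let $\Gamma_x$ be the block of pixel centers within $\rho/2$ of the center of the pixel containing $x$. It has $1/\rho+1$ points per side, and all of them are clean.

On this block, let $\Pi_j$ denote interpolation in direction $j$ at the first $t$ points. Newton's forward difference formula gives $|(1-\Pi_j)J|\le h^{-t}\xi$. Each $\Pi_j$ has norm at most $th^{-t}$ for the maximum norm, and
$$1-\Pi_1\cdots\Pi_d=\sum_j\Pi_1\cdots\Pi_{j-1}(1-\Pi_j).$$
Hence the shade $\pi_x=\Pi_1\cdots\Pi_dJ$ is within $\xi\rho^{-Ct}$ of $J$ on $\Gamma_x$.

If the pixels containing $x,x'\in U$ touch, their blocks share a grid with $t$ points per side. Extrapolation gives $|\pi_x-\pi_{x'}|\le\xi\rho^{-Ct}$ on all of $X$. Any two pixels meeting a component $W$ of $U$ are joined by a chain of at most $h^{-d}$ touching pixels that meet $W$. So a single shade $\pi_W$ is within $\xi\rho^{-Ct}$ of $J$ on every $\Gamma_x$ with $x\in W$. Choose $C_1$ so that this error is at most $\rho$.

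Let $\mu$ be the maximum of $|\pi_W|$ on the convex hull of $\Gamma_x$, a cube of side $\rho$. Markov's inequality gives $\mu\le2+2dt^2\rho\mu$, so $\mu\le4$. A second application gives $|\pi_W(x)-J(x)|\le\rho+8dt^2\rho$. Take $f_J=\sum_W\pi_W\mathbb 1_W$ and use the volume bound of Lemma B.1. □

**Lemma B.3** (The true image is nearly feasible). *Suppose $H_\tau\le4r^3/(\tau\rho)$. If $C_2$ is large enough, then the pixel image*
$$J^*(u)=\int I(x)\,\omega_h(x-u)\,dx$$
*is feasible, and $\|J^*-I\|_1\le2\rho^{1/3}$.*

*Proof.* Within distance $\rho$ of a point of $U$, the image is one shade, bounded by $1$. Markov's inequality gives $|J^*-I|\le Ct^2\rho$ on $U$. With Lemma B.1 this proves the error bound.

Let $u$ be clean, with certificate $Q$. By (2) and $\|\tilde A-A\|\le\tau$,
$$\|AQ\|^2+\tau^2\|Q\|^2\le2\|\tilde AQ\|^2+3\tau^2\|Q\|^2\le3\tau^2\rho^{-4L}.$$
Lemma 4.2 now gives $\sigma(Q)\le12r^3\tau\rho^{-4L-1}$.

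Let $\mathbf e_j$ be the $j$th unit vector. Then $\Delta_j^tJ^*(u)=(-1)^t\int I\,\partial_j^t\chi$, where
$$\chi(x)=\int_{[0,h]^t}\omega_h\big(x-u-(y_1+\dots+y_t)\mathbf e_j\big)\,dy .$$
The function $\chi$ is supported within $(t+1)h\le\rho$ of $u$.

On the complex polydisc of radius $2\rho$ about $u$, Lemma A.1 and (2) give $|Q|\ge1/2$. On the same polydisc $|B|\ge\rho^{2d}$, because $u$ is at distance at least $3\rho$ from $\partial X$. Cauchy's estimates yield
$$\big|\partial^\alpha(B^{-t}Q^{-2})\big|\le4\,\alpha!\,\rho^{-2dt-|\alpha|}\qquad\text{on }\operatorname{supp}\chi .$$
Put $f=\chi B^{-t}Q^{-2}$. Since $b\le Ct\le1/\rho$, Leibniz's rule and the bounds on $\omega$ give $\|(\nabla^2)^{b/2}f\|_2\le\rho^{-Ct}$. By (3),
$$|\Delta_j^tJ^*(u)|\le\sigma(Q)\rho^{-Ct}\le\tau\rho^{-CL}.$$
This is at most $\xi$ once $C_2\ge C+C_1$. □

**Lemma B.4** (Measurements control $E$). *With probability at least $1-\rho^{1/10}$, every $f\in E$ with $|f|\le5$ and $\|c(f)\|_2\le\rho^{1/4}$ satisfies $\|f\|_1\le CL\rho^{1/(32b_0)}$.*

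*Proof.* Let $\|f\|_*^2=\sum_\nu|\nu|^{-2b_0}\hat f(\nu)^2$. In a basis of $E$ that is orthonormal for this norm, the map $c$ is a standard Gaussian matrix with $T$ rows and at most $T$ columns.

Its least singular value is at least $T^{-1/2}$ times the least distance from a column to the span of the other columns. Each such distance is at most $y$ with probability at most $y$. So the least singular value exceeds $\rho^{1/8}$, except with probability at most $T^{3/2}\rho^{1/8}\le\rho^{1/10}$. On this event, $\|f\|_*\le\rho^{1/8}$.

Along an axis-parallel line, $f$ has $O(D)$ polynomial pieces, each with at most $t$ monotone parts. Its variation along the line is at most $CL$, so its univariate sine coefficient at frequency $\nu_j$ is at most $CL/\nu_j$. Parseval's identity gives, for every integer $N\ge1$,
$$\|f\|_1^2\le\|f\|_2^2\le(dN^2)^{b_0}\|f\|_*^2+CL^2/N .$$
Take $N=\lfloor\rho^{-1/(16b_0)}\rfloor$. □

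*Proof of Theorem 5.1.* **The good event.** With probability at least $1-\delta/2$, we have $Z\le CT/\delta$. At scale $\rho$, the hypothesis of Lemma B.3 fails with probability at most $\rho$, and the conclusion of Lemma B.4 fails with probability at most $\rho^{1/10}$. Summed over dyadic $\rho\le\rho_0$, these probabilities total at most $\delta/2$. None of these events involves the noise. Assume that no failure occurs.

**The error.** Let $J$ be the output. Since $J^*$ is feasible, Step 4 and Lemma A.2 give
$$\|c(J)-c(I)\|_\infty\le\|c(J^*)-c(I)\|_\infty+2\tau+2\rho\le CZ\rho^{1/3}.$$
Put $f=f_J-I\mathbb 1_U\in E$. Then $|f|\le5$ and $\|f-(J-I)\|_1\le3\rho^{1/3}$. Hence
$$\|c(f)\|_2\le C\sqrt T\,Z\rho^{1/3}\le\rho^{1/4}.$$
Lemma B.4 yields
$$\|J-I\|_1\le3\rho^{1/3}+CL\rho^{1/(32b_0)}\le\rho^{1/(64b_0)}.\tag{4}$$

**The parameters.** Take $C_0\ge64b_0$, and let $\rho$ be the largest power of two not exceeding $(\delta\epsilon/2L)^{C_0}$. Then the right side of (4) is at most $\epsilon$. By Lemma A.2,
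$$\|z-S(I)\|_\infty\le\big(1+(CL)^tZ\big)\eta .$$
This is at most $\tau/2r$ if the constant in the definition of $\eta$ is large enough. After rounding, the input is within $\tau/r$ of $S(I)$, as assumed.

**The running time.** The rounded coordinates have $O(L\log(1/\rho))$ bits. There are $\rho^{-2d}$ pixels, and each is tested by solving a rational $r\times r$ linear system of polynomial bit size.

For Step 4, truncate each $\psi_l$ at frequency $\rho^{-2}$ and round its pixel integrals to $O(\log(1/\rho))$ bits. By Lemma A.2, this can be done so that the objective changes by at most $\rho$ for every $J$. The result is a rational linear program of polynomial size, which is solvable in polynomial time.

**Exact recovery.** On input $S(I)$, the bound (4) holds at every dyadic scale $\rho\le\rho_0$ with probability at least $1-\delta$. The algorithm at a given scale does not depend on $\delta$. Since $\delta$ is arbitrary, the outputs converge to $I$ almost surely. □

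## C Full Details on Smoothness and Shape Concepts

**Lemma C.1** (Spectral gap). *The function $\kappa$ has a positive lower bound on every compact set of regular parameters. If $\kappa(\theta)\ge\kappa>0$, then with probability at least $1-\delta/2$, every eigenvalue of $A$ on $P_\theta^\perp$ has modulus at least*
$$g=\delta\kappa/16r^3 .$$

*Proof.* Suppose $\sigma(Q)=0$. By (3), $Q^2\nabla I_\theta=0$ in the open cube. Regularity implies that $Q$ vanishes on a smooth $(d-1)$-dimensional piece of each $\{p_i=0\}$. Coprime polynomials have a common zero set of dimension at most $d-2$, so each $p_i$ divides $Q$. The $p_i$ are pairwise nonproportional by condition 3, and $\deg Q\le ks$. Thus $Q$ is a scalar multiple of $P_\theta$, which proves $\kappa(\theta)>0$.

The map $\theta\mapsto I_\theta$ is continuous into $L^1$, so $\sigma(Q)$ is jointly continuous in $(\theta,Q)$. Compactness gives the uniform bound.

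With probability at least $1-\delta/2$, we have $H_g\le8r^3/(\delta g)=\kappa/2g^2$. The space $P_\theta^\perp$ is invariant under $A$ by Lemma 4.1. For a unit eigenvector in it with eigenvalue $\lambda$, Lemma 4.2 gives
$$\kappa\le\frac{\kappa}{2g^2}(\lambda^2+g^2).$$
Hence $|\lambda|\ge g$. □

*Proof of Theorem 5.4.* Almost surely, every filter extends to a continuously differentiable function on $\mathbb R^d$. Fix a point of $X$. Consider the $p_i$ that vanish there at $\theta^0$, together with the equations of the faces through the point. By condition 2, these functions extend to a local coordinate system depending smoothly on $\theta$. In these coordinates, $I_\theta\mathbb 1_X$ is a fixed function of the coordinate signs. A finite partition of unity and a change of variables let us differentiate $S(I_\theta)$ under the integral, with continuous derivative.

By Lemma C.1 with $\delta\to0$, the edge matrix at $\theta^0$ almost surely has rank $r-1$. For nearby $\theta$ its rank is at least $r-1$, and its kernel contains $P_\theta$. Its adjugate is therefore a nonzero multiple of $P_\theta P_\theta^\top$. Write $P_0=P_{\theta^0}$, and let $A(z)$ be the edge matrix of a vector $z$. The rational map
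$$z\longmapsto\frac{\operatorname{adj}(A(z))P_0}{P_0^\top\operatorname{adj}(A(z))P_0}$$
is defined near $S(I_{\theta^0})$ and sends $S(I_\theta)$ to $P_\theta/\langle P_\theta,P_0\rangle$.

It remains to invert $\theta\mapsto P_\theta/\langle P_\theta,P_0\rangle$. If its derivative at $\theta^0$ vanishes in a direction $(\dot p_i)$, then $\sum_i\dot p_i\prod_{j\ne i}p_j^0$ is a scalar multiple of $P_0$. Reducing modulo $p_i^0$ shows that $p_i^0$ divides $\dot p_i$. The degree bound and the normalization force $\dot p_i=0$. So this analytic map is an immersion and has a local analytic left inverse. Composing that inverse with the rational map gives $\Psi$. □

*Proof of Theorem 6.1.* By Lemma A.2, we can choose $\Lambda=CrDT/\delta\ge r$ so that $\|A\|\le\Lambda/2$ with probability at least $1-\delta/2$. Assume this event and the event of Lemma C.1. Set
$$\ell=\big\lceil(\Lambda/g)^2\ln(4/\gamma)\big\rceil,\qquad R(z)=\big(\mathrm{Id}-A(z)^2/\Lambda^2\big)^\ell,\qquad F^*=F\circ R .$$
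The spectral gap gives
$$\|R(S(I_\theta))-\bar P_\theta\bar P_\theta^\top\|\le e^{-\ell g^2/\Lambda^2}\le\gamma/4 .$$
If $\|z-S(I_\theta)\|_\infty\le\gamma/8\ell$, then $\|A(z)-A\|\le\gamma\Lambda/8\ell$, and in particular $\|A(z)\|\le\Lambda$. Both matrices being raised to the power $\ell$ then have norm at most $1$. Telescoping gives
$$\|R(z)-R(S(I_\theta))\|\le2\ell\,\|A(z)-A\|/\Lambda\le\gamma/4 .$$
Since $F$ is $1$-Lipschitz on the unit ball, the theorem follows. □
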